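# On the Minimal Degree Bias of Small Random Features for Arbitrary Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which activations give a random feature model a minimal degree bias in the small features regime. Pushkin, Berthier and Abbe (2024) proved this bias for polynomial activations with no zero coefficient, after sending the width to infinity. We show, assuming only square integrability, that the bias holds on all finite training sets at degree $p$ if and only if the $p$-th Hermite coefficient of the rescaled activation dominates the sum, in $\ell_2$, of the later ones. The result is quantitative, and it holds at a width that depends on neither the feature scale nor the activation. For a smooth activation $\sigma$, the criterion reduces to $\sigma^{(p)}(0)\neq0$. Conversely, an activation with the bias at every degree must have a mean-square Taylor expansion of every order at the origin, with no zero coefficient. This settles a conjecture of the same authors. We also prove the bias for gradient flow on infinite training domains.

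## 1. Introduction

In generalization on the unseen (GOTU), a model is fitted on one part of its domain and evaluated on another. The data do not determine the target on the second part, so the prediction there is decided by the implicit bias of the model. Abbe et al. (2023) showed that, on sparse Boolean targets, random feature (RF) models select an interpolator of minimal degree.

Pushkin et al. (2024) carried the question to real inputs. Their main result (Theorem 4.2 there) concerns the *small features regime*, in which the variance $\varepsilon$ of the hidden weights tends to zero. It assumes that the activation is a polynomial whose coefficients are all non-zero. If $p_*$ is the least degree of a polynomial interpolator of the data, it states that the minimum norm solution $a^*$ at width $N$ satisfies
$$\lim_{\varepsilon\to0}\ \lim_{N\to\infty}\operatorname{dist}\big(f_{\rm RF}(a^*),\Pi_{p_*}\big)=0. \tag{1}$$

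None of the usual activations is a polynomial. In their experiments with a constant target, the bias appears for sigmoid, softplus and a shifted ReLU, and does not appear for ReLU. On this basis they conjecture (Section 7.3 there) that non-vanishing coefficients are needed for non-polynomial activations as well.

This paper replaces their hypothesis by a necessary and sufficient one. It covers every activation for which the RF kernel is defined, including discontinuous ones.

## 2. Paper Contributions and a Motivating Example

Take the multiplication task of Pushkin et al. (2024): the target is $x_1x_2$ on $\{-2,-1,1,2\}^2$, and it is seen only where $(x_1-1)(x_2-1)=0$. The unique min-degree interpolator (MDI) is $x_1+x_2-1$. The activation $\tanh$ is not a polynomial, and half of its Taylor coefficients vanish. Our results show that it nevertheless learns $x_1+x_2-1$.

Now train the same activation in dimension one on the single example $f(1)=1$. The kernel is $\varepsilon(1+xy)+O(\varepsilon^2)$, so the model tends to $(1+x)/2$, whereas the MDI is constant. Thus the bias can hold at one degree and fail at a lower one, and it has to be studied degree by degree. We prove the following.

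1. **(Exact criterion)** The bias at degree $p$ is equivalent to one condition on the Hermite coefficients of the activation. If the condition fails, the failure is visible on any $p+2$ collinear points. See Theorem 4.2.
2. **(Finite width)** When the condition holds, the required width does not grow as $\varepsilon\to0$. For non-polynomial analytic activations, the exact threshold is one feature per training point. See Theorem 4.2(i) and Proposition 4.6.
3. **(Taylor coefficients)** For smooth activations only $\sigma^{(p)}(0)$ matters. For arbitrary activations, the bias at all degrees forces a Taylor expansion with no zero coefficient. See Theorem 5.1.
4. **(Infinite training domains)** Under the same condition and mild growth assumptions, gradient flow on the population loss fits the data and stays close to degree $p$ over a long range of times. See Theorem 6.1.

## 3. Background

### 3.1. Notation

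We write $\Pi_p$ for the polynomials of degree at most $p$ on $\mathbb R^d$, with $\Pi_{-1}=\{0\}$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|V\|_2=(\mathbb EV^2)^{1/2}$ for a random variable $V$. The variable $Z$ is standard Gaussian, $\gamma$ is its law, and $H_0,H_1,\dots$ are the Hermite polynomials, orthonormal in $L^2(\gamma)$.

For $x\in\mathbb R^d$ and $R\ge1$, put
$$\tilde x=(x,1),\qquad r_x=|\tilde x|\ge1,\qquad B_R=\{x:r_x\le R\}.$$
A *test measure* is a compactly supported probability measure $\nu$ on $\mathbb R^d$, and $\operatorname{dist}_\nu$ is the distance in $L^2(\nu)$.

### 3.2. Random Feature Model and Min-Degree Bias

An *activation* is a Borel function $\sigma:\mathbb R\to\mathbb R$ with $\|\sigma(\delta_0Z)\|_2<\infty$ for some $\delta_0>0$. The same then holds at every smaller scale, and we only use scales at which it holds. Throughout, $\delta=\sqrt\varepsilon$. The model is
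$$f_{\rm RF}(a;x)=\frac1{\sqrt N}\sum_{l=1}^Na_l\,\sigma\big(\delta\langle u_l,\tilde x\rangle\big),\qquad u_l\overset{\rm iid}\sim\mathcal N(0,I_{d+1}).$$

Let $X=\mathcal U^c$ be the training set and $f$ the target. We denote by $\mathcal I_p$ the set of elements of $\Pi_p$ that agree with $f$ on $X$, and by $p_*$ the least $p\ge 0$ with $\mathcal I_p\ne\varnothing$. If the model can interpolate $f$ on $X$, then $a^*$ is the interpolating parameter of least Euclidean norm.

Suppose that $X$ is finite, and view $f$ as a vector in $\mathbb R^X$. Let
$$K(x,y)=\mathbb E\big[\sigma(\delta\langle u,\tilde x\rangle)\,\sigma(\delta\langle u,\tilde y\rangle)\big],$$
and let $K_X$ be the matrix of $K$ on $X$. If $f$ lies in the range of $K_X$, we say that $g_\varepsilon$ *exists* and set $g_\varepsilon(x)=K(x,X)K_X^{+}f$. This is exactly the case in which wide models interpolate $f$, and $g_\varepsilon$ is then the limit of $f_{\rm RF}(a^*)$ as $N\to\infty$ (Lemma A.1).

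**Definition 3.1.** The activation $\sigma$ has the *min-degree bias at degree $p$* if the following holds for every finite $X\subset\mathbb R^d$, every target with $p_*=p$ and every test measure $\nu$: the function $g_\varepsilon$ exists for all small $\varepsilon$, and $\operatorname{dist}_\nu(g_\varepsilon,\Pi_p)\to0$ as $\varepsilon\to0$.

This is property (1). For polynomial activations the restriction to finite $X$ loses nothing (Remark 4.3).

## 4. A Criterion for Min-Degree Interpolation in the Small Features Regime

Define
$$h_k(\delta)=\mathbb E[\sigma(\delta Z)H_k(Z)],\qquad e_p(\delta)=\Big(\sum_{k>p}h_k(\delta)^2\Big)^{1/2},\qquad \eta_p(\delta)=\frac{e_p(\delta)}{|h_p(\delta)|},$$
with $\eta_p(\delta)=\infty$ if $h_p(\delta)=0$.

**Assumption 4.1** (Condition $(\mathrm H_p)$). We have $\eta_p(\delta)\to0$ as $\delta\to0$.

The coefficients $h_0,\dots,h_{p-1}$ do not enter this condition.

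**Theorem 4.2.** *Let $d\ge1$ and $p\ge0$. An activation has the min-degree bias at degree $p$ if and only if it satisfies $(\mathrm H_p)$. More precisely:*

*(i) Let $X\subset B_R$ be finite. There is a constant $C$, depending only on $X$, $R$ and $p$, such that the following holds for every $\sigma$ and $\varepsilon$ with $\eta_p(R\delta)\le1/C$. For each $N$ there is an event $\Omega_N$, of probability at least $1-C\exp(-N/C)$, on which the model can interpolate every target with $p_*\le p$. For each such target and each test measure $\nu$ on $B_R$,*
$$\Big(\mathbb E\big[\mathbf 1_{\Omega_N}\operatorname{dist}_\nu(f_{\rm RF}(a^*),\mathcal I_p)^2\big]\Big)^{1/2}\le C\,|f|\,\eta_p(R\delta).$$
*Moreover $g_\varepsilon$ exists, and $\operatorname{dist}_\nu(g_\varepsilon,\mathcal I_p)$ obeys the same bound.*

*(ii) Let $Y$ be a set of $p+2$ collinear points, let $R=\max_{y\in Y}r_y$, and let $\nu$ be uniform on $Y$. Consider the tasks in which $X$ is $Y$ with one point removed and $f$ is the indicator of one point of $X$. They all have $p_*=p$. There is $c>0$, depending only on $Y$, such that for every $\sigma$ and $\varepsilon$, on at least one of these tasks either $g_\varepsilon$ does not exist or*
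$$\operatorname{dist}_\nu(g_\varepsilon,\Pi_p)\ge c\,\min\{1,\eta_p(R\delta)^2\}.$$

**Remark 4.3.** The theorem contains (1). Let $\sigma(t)=\sum_{k\le D}b_kt^k$, let $X$ be arbitrary, and suppose $p_*\le D$. Choose a finite $X_0\subset X$ such that every element of $\Pi_D$ vanishing on $X_0$ vanishes on $X$. The sets $X$ and $X_0$ give the same $a^*$ and the same $\mathcal I_{p_*}$. If $b_{p_*}\neq0$, then $\eta_{p_*}(\delta)=O(\delta)$, and (i) gives (1). So only one of the $D+1$ non-vanishing conditions of Pushkin et al. (2024) is needed.

**Remark 4.4.** By (i), the distance tends to zero in probability whenever $N\to\infty$ and $\varepsilon\to0$, in either order or jointly. The event $\Omega_N$ has probability at least $1-\beta$ once $N\ge C\log(C/\beta)$, however ill-conditioned $K_X$ is.

**Remark 4.5.** Neither exponent of $\eta_p$ can be improved. Take $p=0$ and $f=1$.

- For $\sigma(t)=\max(t,0)-1$ and $X=\{0\}$, we have $\eta_0(\delta)\asymp\delta$ and $g_\varepsilon(x)=1-\delta(r_x-1)/\sqrt{2\pi}+O(\delta^2)$. This matches (i).
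- For $\sigma(t)=1+t$ and $X=\{y\}$, we have $\eta_0(\delta)=\delta$ and $g_\varepsilon(x)=(1+\delta^2\langle\tilde x,\tilde y\rangle)/(1+\delta^2r_y^2)=1+O(\delta^2)$. This matches (ii).

For analytic activations the necessary width can be found exactly.

**Proposition 4.6.** *Let $\sigma$ be real analytic on $\mathbb R$ and not a polynomial, with $\sigma^{(p)}(0)\ne0$. Let $X$ have $n$ points, and let $f\neq0$ satisfy $p_*\le p$.*

*(i) If $N<n$, then for each $\varepsilon$ the model almost surely cannot interpolate $f$.*

*(ii) If $N\ge n$, then for almost every $(u_1,\dots,u_N)$ it interpolates $f$ for all small $\varepsilon$, and $\operatorname{dist}_\nu(f_{\rm RF}(a^*),\mathcal I_p)=O(\sqrt\varepsilon)$ for every test measure $\nu$.*

The proofs are in Appendices A and B. The argument of Pushkin et al. (2024) inverts the covariance of the features on a finite-dimensional space of polynomials, and a general activation provides no such space.

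For Theorem 4.2(i), the main task is to interpolate *exactly* with $|a|=O(1/|h_p|)$. An approximate solution of this size is easy to find. Correcting it through $K_X^{-1}$ does not work, because the small eigenvalues of $K_X$ can be arbitrarily small. We instead prove an anti-concentration bound for sums of ridge functions whose constants do not depend on the activation (Lemmas A.4 and A.5), and we conclude by duality.

For (ii), we show that accurate leave-one-out predictions force the quadratic form $K_Y$ to take a value much smaller than $h_p^2+e_p^2$. A Hermite expansion bounds the same value from below by a multiple of $e_p^2$.

## 5. The Criterion in Terms of Taylor Coefficients

Say that $\sigma$ has an *expansion of order $k$*, with coefficients $b_0,\dots,b_k$, if
$$\Big\|\sigma(\delta Z)-\sum_{j\le k}b_j(\delta Z)^j\Big\|_2=o(\delta^k)\qquad(\delta\to0).$$
The coefficients are unique. This is a Gaussian version of the $L^2$ derivatives of Calderón and Zygmund (1961). An activation that is $k$ times differentiable at $0$ has such an expansion, with $b_j=\sigma^{(j)}(0)/j!$.

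**Theorem 5.1.** *Let $\sigma$ be any activation.*

*(i) If $\sigma$ has an expansion of order $p+1$, then it has the min-degree bias at degree $p$ if and only if $b_p\ne0$. In that case $\eta_p(\delta)=O(\delta)$.*

*(ii) If $\sigma$ has the bias at a degree $p\ge1$, then it has an expansion of order $p-1$.*

*(iii) The activation $\sigma$ has the bias at every degree if and only if it has expansions of all orders and $b_j\neq0$ for all $j$.*

The proof is in Appendix C. Part (iii) proves the conjecture of Pushkin et al. (2024), read as a statement about the bias for all targets, and it assumes no regularity in advance.

**Remark 5.2.** At a single degree the conjecture is false. The coefficients other than $b_p$ are irrelevant by (i), and for rough activations even $b_p$ may vanish. The continuous activation $\sigma(t)=1/\log(\mathrm e+1/|t|)$ has $\sigma(0)=0$. It satisfies $(\mathrm H_0)$ all the same, because $\log(1/\delta)\,\sigma(\delta Z)\to1$ in $L^2$.

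**Example 5.3.** The table gives all the degrees at which some common activations have the bias.

| Activation | Degrees with the min-degree bias |
|---|---|
| ReLU | none |
| ReLU $-\,1$ | $0$ |
| tanh | odd degrees |
| sigmoid | $0$ and odd degrees |
| softplus | $1$ and even degrees |
| GELU, SiLU | $1$ and even degrees $\ge2$ |
| $(1+t)^D$ | $0,\dots,D$ |
| $\exp$ | all degrees |

For ReLU, homogeneity makes $\eta_p$ independent of $\delta$, and it is non-zero because ReLU is not a polynomial. Subtracting $1$ changes only $h_0$. The other rows follow from Theorem 5.1(i). At degree $0$, the table agrees with all five outcomes of the small features experiment in Section 7.3 of Pushkin et al. (2024).

When $(\mathrm H_{p_*})$ fails, Theorem 4.2(i) still applies to any larger degree in the table. For instance, tanh exceeds the minimal degree by at most one.

## 6. Min-Degree Bias for Infinite Training Domains

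For a non-polynomial activation and an infinite training set, exact interpolation may be impossible even at infinite width. The activation $\cos+\sin$ satisfies every $(\mathrm H_p)$, and its kernel is $\exp(-\varepsilon|x-y|^2/2)$. No function in the reproducing kernel Hilbert space of this kernel equals a non-zero constant on an open set (Steinwart et al., 2006). We therefore follow the training trajectory.

Let $\mu$ be the training distribution. Let $a(t)$ be the gradient flow of $\mathcal L(a)=\frac12\|f_{\rm RF}(a)-f\|^2_{L^2(\mu)}$ started at $0$.

**Theorem 6.1.** *Assume $(\mathrm H_p)$, and assume that $|\sigma(z)|\le C_0\exp(C_0|z|)$ and $\int\exp(c_0|x|^2)\,d\mu<\infty$ for some $C_0,c_0>0$. Let $f$ agree $\mu$-almost everywhere with an element of $\Pi_p$, and let $\nu$ be a test measure on $B_R$. Put*
$$s=t\,h_p(\delta)^2,\qquad \ell(s)=\big(\log(2+s)\big)^{p+d/2}.$$
*There are $C,\varepsilon_1>0$ such that for all $\varepsilon\le\varepsilon_1$ and all $t>0$, almost surely,*
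$$\limsup_{N\to\infty}\|f_{\rm RF}(a(t))-f\|_{L^2(\mu)}\le\frac{C\,\ell(s)}{\sqrt s},\qquad
\limsup_{N\to\infty}\operatorname{dist}_\nu\big(f_{\rm RF}(a(t)),\Pi_p\big)\le C\,\ell(s)\,\eta_p(R\delta).$$

The proof is in Appendix D. Both bounds tend to zero if $s\to\infty$ slowly enough as $\varepsilon\to0$. If $\sigma$ is smooth near $0$ and $\sigma^{(p)}(0)\ne0$, they tend to zero throughout the range
$$\varepsilon^{-p}\ll t\le\exp(\varepsilon^{-\alpha}),\qquad\text{for any fixed }0<\alpha<\frac1{2p+d}.$$

## 7. Additional Related Literature

The closest work is Pushkin et al. (2024), which builds on Abbe et al. (2023). The principle that high degrees require large output weights comes from these two papers.

The small features regime is also a *flat limit* of kernel interpolation, a subject begun by Driscoll and Fornberg (2002). Smooth kernels give polynomial limits under non-degeneracy conditions on the kernel or the points (Schaback, 2005; Lee et al., 2007; Lee et al., 2015). Radial kernels of finite smoothness give splines (Song et al., 2012). Barthelmé and Usevich (2021) and Barthelmé et al. (2023) treat spectra and regression in this limit. These works derive the limit from assumed regularity of an exact kernel. We are not aware of an earlier necessary and sufficient condition on the activation, or of a width bound that is uniform in the scale and the activation.

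Several of our tools are known.

- The Hermite expansion of RF kernels is standard (Daniely et al., 2016). Lemma A.3 is the familiar lower bound through high Hadamard powers, as in Panigrahi et al. (2020).
- A vanishing sum of ridge functions has polynomial summands under mild regularity (Pinkus, 2013). Lemma A.4 is a version of this fact for sums that are small with high probability.
- For homogeneous activations, Becchetti et al. (2026) bound from below the probability that such a sum is non-zero, uniformly in the activation, and deduce full rank of the feature matrix. Lemma A.5 also controls the size of the sum, without homogeneity.
- The passage to finite width is the small-ball method of Koltchinskii and Mendelson (2015).
- The leave-one-out vectors in the proof of Theorem 4.2(ii) are those of Rippa (1999).
- Appendix B uses the lowest-order-term basis of de Boor and Ron (1990). That $n$ random smooth features can fit $n$ points is known from Huang et al. (2006).
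- The dyadic iteration in Appendix C is that of Campanato (1964).

## 8. Conclusion

On finite training sets, the min-degree bias of small Gaussian random features at degree $p$ is equivalent to $(\mathrm H_p)$, in every dimension. Three questions are left open. When several MDIs exist, our bounds, like (1), control the distance to a set of polynomials and do not assert convergence to one of them. We have not made the dependence of the constants on $X$ explicit. Finally, Theorem 6.1 does not describe the limit $t\to\infty$ at fixed $\varepsilon$.

## A. Proof of Theorem 4.2

**Reminder on Hermite polynomials and tensors.** Let $u\sim\mathcal N(0,I_{d+1})$. For unit vectors $\theta,\theta'$,
$$\mathbb E\big[H_j(\langle u,\theta\rangle)H_k(\langle u,\theta'\rangle)\big]=\mathbf 1_{j=k}\,\langle\theta,\theta'\rangle^j. \tag{2}$$
The map $A\mapsto\big(x\mapsto\langle A,\tilde x^{\otimes j}\rangle\big)$ is an isomorphism from the symmetric $j$-tensors on $\mathbb R^{d+1}$ onto $\Pi_j$.

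For distinct points $x_1,\dots,x_n$, put $r_i=r_{x_i}$, $\theta_i=\tilde x_i/r_i$ and $G_i=\langle u,\theta_i\rangle$. No two of the $\theta_i$ are parallel, so $\varrho=\max_{i\ne k}|\langle\theta_i,\theta_k\rangle|<1$. We set $\varrho=0$ if $n=1$. For $c\in\mathbb R^n$, put
$$F_c(u)=\sum_ic_i\,\sigma(\delta\langle u,\tilde x_i\rangle),\qquad M_j(c)=\sum_ic_i\,\tilde x_i^{\otimes j}.$$
Then $c^\top K_Xc=\|F_c\|_2^2$. Also, $M_j(c)=0$ if and only if $c$ is orthogonal to $\Pi_j|_X$.

In this appendix, constants may change from line to line. They never depend on $\sigma$, $\delta$, $N$, $f$ or $\nu$.

**Lemma A.1.** *Fix $\varepsilon$, a finite $X\subset B_R$ and a test measure $\nu$ on $B_R$. Almost surely, for all large $N$, the model can interpolate exactly the targets in the range of $K_X$. For these targets, $f_{\rm RF}(a^*)\to g_\varepsilon$ in $L^2(\nu)$.*

*Proof.* Let $K^N$ be the empirical kernel. The model can interpolate $f$ if and only if $f$ is in the range of $K^N_X$, and then $f_{\rm RF}(a^*)=K^N(\cdot,X)(K_X^N)^+f$.

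By the strong law of large numbers, $K_X^N\to K_X$, and $K^N(\cdot,x_i)\to K(\cdot,x_i)$ in $L^2(\nu)$. If $K_Xc=0$, then $F_c=0$ almost surely, so $\ker K_X\subset\ker K^N_X$ almost surely. Convergence forces equality of the kernels for large $N$. Hence the ranges agree and the pseudo-inverses converge. ∎

**Lemma A.2.** *For $R\ge1$ and $k\ge-1$, let*
$$P_k(t)=\sum_{j\le k}h_j(R\delta)H_j(t/R),\qquad \rho_k(t)=\sigma(\delta t)-P_k(t).$$
*Then $\|\rho_k(rZ)\|_2\le\sqrt R\,e_k(R\delta)$ for $1\le r\le R$, and*
$$\big|h_p(\delta)-R^{-p}h_p(R\delta)\big|\le\sqrt R\,e_p(R\delta). \tag{3}$$

*Proof.* We have $\|\rho_k(RZ)\|_2=e_k(R\delta)$, and the density of $rZ$ is at most $R/r$ times that of $RZ$. This gives the first claim. For (3), comparing leading coefficients gives $\mathbb E[P_p(Z)H_p(Z)]=R^{-p}h_p(R\delta)$. The left side of (3) is therefore $|\mathbb E[\rho_p(Z)H_p(Z)]|\le\|\rho_p(Z)\|_2$. ∎

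**Lemma A.3.** *There is $\lambda>0$, depending only on the points, such that for all $g_1,\dots,g_n\in L^2(\gamma)$ with Hermite coefficients $\hat g_i(j)$,*
$$\Big\|\sum_ig_i(G_i)\Big\|_2^2\ge\lambda\sum_i\sum_{j\ge n-1}\hat g_i(j)^2.$$

*Proof.* Let $\Gamma_j$ be the Gram matrix of the tensors $\theta_i^{\otimes j}$, and let $\hat g(j)=(\hat g_i(j))_i$. By (2), the left side equals $\sum_j\hat g(j)^\top\Gamma_j\,\hat g(j)$. For $j\ge n-1$ we have $\Pi_j|_X=\mathbb R^n$, so $M_j$ is injective and $\Gamma_j$ is positive definite. Since $\varrho<1$, we also have $\Gamma_j\to I$. Take $\lambda=\inf_{j\ge n-1}\lambda_{\min}(\Gamma_j)$. ∎

**Lemma A.4.** *Let $m\ge n$ and $\alpha\in(0,1)$. There is $\kappa>0$, depending only on the points, $m$ and $\alpha$, with the following property. Suppose that $s_1,\dots,s_n\in L^2(\gamma)$ and that $F=\sum_is_i(G_i)$ satisfies $\Pr(|F|>1)\le\kappa$. Then there are univariate polynomials $\pi_i$ of degree at most $m$ and Borel sets $T_i\subset\mathbb R$ with $\gamma(T_i)\le\alpha$ such that*
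$$\Big\|\sum_i\pi_i(G_i)\Big\|_2^2+\lambda\sum_i\big\|(s_i-\pi_i)\mathbf 1_{T_i^c}\big\|_{L^2(\gamma)}^2\le2. \tag{4}$$

*Proof.* We first enlarge the event $S=\{|F|>1\}$ to an event whose conditional probabilities are small. For $M>0$, define
$$T_i^0=\{t:\Pr(S\mid G_i=t)>\sqrt\kappa\},\qquad T_i=T_i^0\cup\{|t|>M\},\qquad S'=S\cup\bigcup_k\{G_k\in T_k\}.$$
Markov's inequality gives $\gamma(T_i^0)\le\sqrt\kappa$.

Fix $t\notin T_i$ and $k\ne i$. Given $G_i=t$, the variable $G_k$ is Gaussian, with mean at most $\varrho M$ in absolute value and variance in $[1-\varrho^2,1]$. On $[-M,M]$, its density is at most $\exp(M^2/2)/\sqrt{1-\varrho^2}$ times that of $\gamma$. Hence
$$\Pr(S'\mid G_i=t)\le\sqrt\kappa+n\Pr\big(|Z|>(1-\varrho)M\big)+\frac{n\exp(M^2/2)\sqrt\kappa}{\sqrt{1-\varrho^2}}.$$
Let $\beta\in(0,\alpha]$ be fixed later. Choosing first $M$ large and then $\kappa$ small, we obtain
$$\gamma(T_i)\le\beta,\qquad\Pr(S')\le\beta,\qquad\Pr(S'\mid G_i=t)\le\beta\quad\text{for }t\notin T_i. \tag{5}$$

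Let $\pi_i$ minimize $\|(s_i-\pi)\mathbf 1_{T_i^c}\|_{L^2(\gamma)}$ over polynomials $\pi$ of degree at most $m$. Put
$$g_i=(s_i-\pi_i)\mathbf 1_{T_i^c},\qquad P=\sum_i\pi_i(G_i),\qquad\tilde F=P+\sum_ig_i(G_i).$$
The normal equations for $\pi_i$ say that $\hat g_i(j)=0$ for $j\le m$. By (2), $P$ is orthogonal to each $g_i(G_i)$. Let $D<\infty$ denote the left side of (4). Lemma A.3 then gives $\|\tilde F\|_2^2\ge D$.

Outside $S'$ we have $\tilde F=F$, so $|\tilde F|\le1$ there. Since $g_i$ vanishes on $T_i$, the last bound in (5) gives
$$\mathbb E[g_i(G_i)^2\mathbf 1_{S'}]\le\beta\|g_i\|^2_{L^2(\gamma)}.$$
The $L^4$ and $L^2$ norms are equivalent on polynomials of degree at most $m$ in $u$. So Cauchy–Schwarz gives $\mathbb E[P^2\mathbf 1_{S'}]\le C\sqrt\beta\,\|P\|_2^2$. Therefore
$$D\le\|\tilde F\|_2^2\le1+(n+1)\big(C\sqrt\beta+\beta/\lambda\big)D.$$
Choose $\beta$ so that the factor multiplying $D$ on the right is at most $1/2$. Then $D\le2$. ∎

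**Lemma A.5.** *Let $X\subset B_R$ be finite, and write $h=h_p(R\delta)$. There are $\kappa,C>0$, depending only on $X$, $R$ and $p$, such that if $\eta_p(R\delta)\le1/C$, then*
$$\Pr\big(|F_c|\ge|h|\,|M_p(c)|/C\big)\ge\kappa\qquad\text{for all }c\in\mathbb R^n.$$

*Proof.* We prove the implication
$$\Pr(|F_c|>1)\le\kappa\quad\Longrightarrow\quad|h|\,|M_p(c)|\le C'. \tag{6}$$
The lemma follows by rescaling $c$ so that $|h|\,|M_p(c)|=2C'$. The case $M_p(c)=0$ is trivial.

Assume the hypothesis of (6), and label the points so that $|c_1|=\max_i|c_i|>0$. Apply Lemma A.4 with $m=\max(n,p)$ and $s_i(z)=c_i\sigma(\delta r_iz)$. Put
$$Q_i(t)=\pi_i(t/r_i),\qquad J=[-1,1]\setminus\bigcup_ir_iT_i.$$
For $1\le r\le R$, the density of $rZ$ is at least $1/C$ on $[-1,1]$. So $[-1,1]\setminus J$ has Lebesgue measure at most $C\alpha$.

The sup norm and the $L^2$ norm on $[-1,1]$ are equivalent on polynomials of degree at most $m$. We can therefore fix $\alpha$ so small that $\int_JQ^2\ge\frac12\int_{-1}^1Q^2$ for all such polynomials $Q$. This also fixes $\kappa$. With this choice,
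$$\text{every coefficient of such a }Q\text{ has absolute value at most }C\|Q\|_{L^2(J)}. \tag{7}$$
The same density bound, together with (4) and Lemma A.2, gives
$$\|c_i\sigma(\delta\,\cdot)-Q_i\|_{L^2(J)}\le C,\qquad\|\sigma(\delta\,\cdot)-P_p\|_{L^2(J)}\le C\,e_p(R\delta). \tag{8}$$

Let $q_i$ be the coefficient of $t^p$ in $Q_i$. Since $|c_i/c_1|\le1$, (8) gives $\|Q_i-(c_i/c_1)Q_1\|_{L^2(J)}\le C$. By (7),
$$|q_i-c_iq_1/c_1|\le C.$$
By (4), the polynomial $u\mapsto\sum_iQ_i(\langle u,\tilde x_i\rangle)$ has bounded $L^2$ norm, and hence bounded coefficients. Its homogeneous part of degree $p$ is given by the tensor $\sum_iq_i\tilde x_i^{\otimes p}$, which is therefore bounded. Combining these two facts,
$$|q_1/c_1|\,|M_p(c)|\le C. \tag{9}$$

The coefficient of $t^p$ in $P_p$ is $R^{-p}h/\sqrt{p!}$. Applying (7) and (8) to $Q_1/c_1-P_p$, we get
$$|h|\le C\big(|q_1/c_1|+1/|c_1|+\eta_p(R\delta)\,|h|\big).$$
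If $\eta_p(R\delta)$ is small enough, the last term can be absorbed in the left side. Multiply by $|M_p(c)|$, and use (9) and $|M_p(c)|\le nR^p|c_1|$. This proves (6). ∎

**Proof of Theorem 4.2(i).** *Step 1: an empirical lower bound.* We use the Vapnik–Chervonenkis inequality for half-spaces (Devroye et al., 1996, Theorem 12.5 and Chapter 13). For $N$ i.i.d. vectors in $\mathbb R^n$ with any law, it states that, with probability at least $1-8(N+1)^{n+1}\exp(-N\xi^2/32)$, every closed half-space has empirical frequency within $\xi$ of its probability.

Let $\Omega_N$ be this event for the vectors $(\sigma(\delta\langle u_l,\tilde x_i\rangle))_{i\le n}$ and $\xi=\kappa/4$. Its probability is at least $1-C\exp(-N/C)$. The event in Lemma A.5 is a union of two half-spaces. One of them has probability at least $\kappa/2$, and so has frequency at least $\kappa/4$ on $\Omega_N$.

Let $\Phi_{il}=N^{-1/2}\sigma(\delta\langle u_l,\tilde x_i\rangle)$. On $\Omega_N$,
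$$|\Phi^\top c|^2=\frac1N\sum_lF_c(u_l)^2\ge\frac{h^2|M_p(c)|^2}{C}\qquad\text{for all }c\in\mathbb R^n.$$

*Step 2: exact interpolation.* If $p_*\le p$, then $f(x_i)=\langle A,\tilde x_i^{\otimes p}\rangle$ for a tensor $A$ with $|A|\le C|f|$. On $\Omega_N$, for every $c$,
$$|\langle c,f\rangle|=|\langle A,M_p(c)\rangle|\le\frac{C|f|}{|h|}\,|\Phi^\top c|.$$
Thus $\Phi^\top c\mapsto\langle c,f\rangle$ is a well-defined linear form on the range of $\Phi^\top$, with norm at most $C|f|/|h|$. The vector $a$ representing it satisfies $\Phi a=f$. Hence $a^*$ exists and
$$|a^*|\le C|f|/|h|. \tag{10}$$

*Step 3: distance to $\mathcal I_p$.* Write $\sigma(\delta\,\cdot)=P_p+\rho_p$ as in Lemma A.2. For any $a$, the terms $P_p$ contribute a polynomial $\pi_a\in\Pi_p$ to the model. By Cauchy–Schwarz,
$$|f_{\rm RF}(a;x)-\pi_a(x)|\le|a|\,\zeta_N(x),\qquad\zeta_N(x)^2=\frac1N\sum_l\rho_p(\langle u_l,\tilde x\rangle)^2. \tag{11}$$
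By Lemma A.2, $\mathbb E\,\zeta_N(x)^2\le R\,e_p(R\delta)^2$ on $B_R$.

The vector $f-\pi_{a^*}|_X$ lies in $\Pi_p|_X$, and its $i$-th entry is at most $|a^*|\zeta_N(x_i)$ in absolute value. Apply to it a fixed linear right inverse of the restriction map $\Pi_p\to\Pi_p|_X$, and add the result to $\pi_{a^*}$. This produces an element of $\mathcal I_p$ and shows that
$$\operatorname{dist}_\nu(f_{\rm RF}(a^*),\mathcal I_p)^2\le C|a^*|^2\,\Xi_N,\qquad\Xi_N=\|\zeta_N\|^2_{L^2(\nu)}+\sum_i\zeta_N(x_i)^2.$$
The variable $\Xi_N$ is an average of i.i.d. terms with mean at most $(n+1)R\,e_p(R\delta)^2$. Together with (10), this gives the bound at width $N$.

By the Borel–Cantelli lemma, $\Omega_N$ holds for all large $N$ almost surely. Lemma A.1 then shows that $g_\varepsilon$ exists, and the strong law applied to $\Xi_N$ gives the bound for $g_\varepsilon$. ∎

**Proof of Theorem 4.2(ii).** Write $Y=\{y_0,\dots,y_{p+1}\}$ with $r_{y_0}=R$, and abbreviate $e_k=e_k(R\delta)$. Each target is non-zero and vanishes at $p$ of its $p+1$ collinear training points, so $p_*=p$. Suppose that $g_\varepsilon$ exists for all the tasks. Then each matrix $K_{Y\setminus\{y_i\}}$ is invertible.

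*Step 1: leave-one-out vectors.* The space $\Pi_p|_Y$ is a hyperplane in $\mathbb R^{p+2}$. Let $\omega$ be a unit normal to it. No entry of $\omega$ is zero, because $\Pi_p$ interpolates arbitrary data on any $p+1$ of the points.

Let $z^i$ be the unique vector such that $z^i_i=\omega_i$ and $(K_Yz^i)_k=0$ for all $k\neq i$. Put $\tau_i=(K_Yz^i)_i$. Consider the task in which $y_i$ is removed and the target is the indicator of $y_k$. The function $g_\varepsilon$ equals $1$ at $y_k$, equals $-z^i_k/\omega_i$ at $y_i$, and vanishes at the other points. Hence
$$\operatorname{dist}_\nu(g_\varepsilon,\Pi_p)=|\omega_k-z^i_k|/\sqrt{p+2}.$$
It remains to bound $\Delta=\max_{i,k}|\omega_k-z^i_k|$ from below.

*Step 2: an upper bound on $\tau=|\tau_0|+|\tau_1|$.* Let $W$ be the orthogonal complement of $\Pi_{p-1}|_Y$, which has dimension two. The map $v\mapsto(v_0,v_1)$ is an isomorphism from $W$ to $\mathbb R^2$, because no non-zero element of $W$ is supported on $p$ points. For $v\in W$, the terms $P_{p-1}$ cancel in $F_v$. So Lemma A.2 gives
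$$v^\top K_Yv\le C|v|^2e_{p-1}^2. \tag{12}$$
Taking $(v_0,v_1)=(1,0)$ and using that $K_{Y\setminus\{y_1\}}$ is positive definite, we see that $e_{p-1}>0$.

Let $z=z^0-z^1$. Then $K_Yz=(\tau_0,-\tau_1,0,\dots,0)$ and $|z_0|,|z_1|\le\Delta$, so $z^\top K_Yz\le\Delta\tau$. Choose $v\in W$ with $v_0=\operatorname{sign}\tau_0$ and $v_1=-\operatorname{sign}\tau_1$. By Cauchy–Schwarz and (12),
$$\tau^2=(v^\top K_Yz)^2\le C\,e_{p-1}^2\,\Delta\tau.$$
Hence $\tau\le C\Delta\,e_{p-1}^2$.

*Step 3: a lower bound on $\tau$.* Apply Lemma A.3 with $n=p+2$, and keep only the terms coming from $y_0$:
$$\tau\ge\tau_0\omega_0=(z^0)^\top K_Yz^0\ge\lambda\,\omega_0^2\,e_p^2.$$
Since $e_{p-1}^2=h_p(R\delta)^2+e_p^2$, the two bounds give
$$C\Delta\ge\frac{e_p^2}{h_p(R\delta)^2+e_p^2}\ge\frac12\min\{1,\eta_p(R\delta)^2\}.\qquad∎$$

**The equivalence.** Condition $(\mathrm H_p)$ implies the bias by (i), since $\mathcal I_p\subset\Pi_p$. Conversely, if the bias holds, then $g_\varepsilon$ exists for small $\varepsilon$ on each of the finitely many tasks in (ii), and all the distances tend to zero. Hence $\eta_p(R\delta)\to0$. ∎

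## B. Proof of Proposition 4.6

Let $b_j=\sigma^{(j)}(0)/j!$. Near $u=0$,
$$F_c(u)=\sum_j\delta^jb_j\langle M_j(c),u^{\otimes j}\rangle.$$
Infinitely many $b_j$ are non-zero, and $M_j$ is injective for $j\ge n-1$. So for $c\ne0$, the analytic function $F_c$ is not identically zero, and it is non-zero almost everywhere.

(i) By the above, each column of $\Phi$ almost surely avoids any given proper subspace of $\mathbb R^n$. By induction, if $N<n$, then $f$ and the $N$ columns are almost surely linearly independent.

(ii) The spaces $V_j=\{c:b_kM_k(c)=0\text{ for all }k<j\}$ decrease from $\mathbb R^n$ to $\{0\}$. For each $j$, choose a basis of a complement of $V_{j+1}$ in $V_j$, and say that its vectors have level $j$. Together these vectors form a basis $c^1,\dots,c^n$ of $\mathbb R^n$, with levels $j_1,\dots,j_n$. For each fixed $u$, as $\delta\to0$,
$$\delta^{-j_k}F_{c^k}(u)\to L_k(u):=b_{j_k}\langle M_{j_k}(c^k),u^{\otimes j_k}\rangle.$$

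The polynomials $L_k$ are linearly independent. Within one level this holds by construction, and different levels are homogeneous of different degrees. By the same induction as in (i), the matrix $(L_k(u_l))_{k,l}$ has rank $n$ almost surely when $N\ge n$.

The equation $\Phi a=f$ is equivalent to
$$\frac1{\sqrt N}\sum_la_l\,\delta^{-j_k}F_{c^k}(u_l)=\delta^{-j_k}\langle c^k,f\rangle,\qquad k=1,\dots,n.$$
If $j_k>p$, then $M_p(c^k)=0$ because $b_p\ne0$, and so $\langle c^k,f\rangle=0$. The right side is therefore $O(\delta^{-p})$, while the matrix of the system converges to a surjective one. Hence $a^*$ exists for small $\delta$, and $|a^*|=O(\delta^{-p})$.

By Taylor's formula, each feature is within $O(\delta^{p+1})$ of an element of $\Pi_p$, uniformly on compact sets. So the model is within $O(\delta)$ of an element of $\Pi_p$ on $X\cup\operatorname{supp}\nu$. The correction used in Step 3 of the proof of Theorem 4.2(i) replaces $\Pi_p$ by $\mathcal I_p$. ∎

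## C. Proof of Theorem 5.1

We first check that an ordinary Taylor expansion is an expansion in the sense of Section 5. Given $\beta>0$, the Taylor remainder of order $k$ is at most $\beta|t|^k$ on some interval $|t|\le t_0$. Outside this interval, the density of $\delta Z$ is at most
$$(\delta_0/\delta)\exp\big(-t_0^2(\delta^{-2}-\delta_0^{-2})/2\big)$$
times that of $\delta_0Z$. This factor is smaller than every power of $\delta$, which proves the claim.

**Lemma C.1.** *Assume $(\mathrm H_p)$. There is $\delta_1>0$ such that $\eta_p\le1$ on $(0,\delta_1]$ and*
$$(2r)^{-1/2}\le\frac{r^ph_p(\delta)}{h_p(r\delta)}\le(2r)^{1/2}\qquad\text{whenever }r\ge1\text{ and }r\delta\le\delta_1.$$
*In particular, $c\,\delta^{p+1/2}\le|h_p(\delta)|\le C\delta^{p-1/2}$ on $(0,\delta_1]$ for some $c,C>0$.*

*Proof.* For $1\le r\le2$, (3) shows that the ratio is within $2^{p+1/2}\eta_p(r\delta)$ of $1$. So it lies in $[2^{-1/2},2^{1/2}]$ if $\delta_1$ is small. A general $r$ is a product of at most $1+\log_2r$ factors in $[1,2]$, and the corresponding ratios multiply. For the last claim, take $r=\delta_1/\delta$. ∎

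**Proof of Theorem 5.1.** By Theorem 4.2, we may replace the bias at degree $p$ by $(\mathrm H_p)$.

(i) An expansion of order $p+1$ gives
$$h_p(\delta)=\sqrt{p!}\,b_p\delta^p+O(\delta^{p+1}),\qquad e_p(\delta)=O(\delta^{p+1}).$$
If $b_p\ne0$, then $\eta_p(\delta)=O(\delta)$. If $b_p=0$, then $h_p(\delta)=O(\delta^{p+1})$, and $(\mathrm H_p)$ fails by Lemma C.1.

(ii) Let $Q_\delta(t)=\sum_{j<p}h_j(\delta)H_j(t/\delta)$. By Lemma C.1,
$$\|(\sigma-Q_\delta)(\delta Z)\|_2=e_{p-1}(\delta)\le\sqrt2\,|h_p(\delta)|\le C\delta^{p-1/2}.$$
For small $\delta$ and $\delta\le\delta'\le2\delta$, Lemma A.2 then gives $\|(Q_\delta-Q_{\delta'})(\delta Z)\|_2\le C\delta^{p-1/2}$. So the coefficients of $t^j$ in $Q_\delta$ and $Q_{\delta'}$ differ by at most $C\delta^{p-1/2-j}$.

For $j\le p-1$ this exponent is positive. Summing over dyadic scales, the coefficient of $t^j$ in $Q_\delta$ converges to some $b_j$, with error $O(\delta^{p-1/2-j})$. Therefore
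$$\Big\|\sigma(\delta Z)-\sum_{j<p}b_j(\delta Z)^j\Big\|_2=O(\delta^{p-1/2})=o(\delta^{p-1}).$$

(iii) By (ii), the bias at every degree implies expansions of all orders. Both directions now follow from (i). ∎

## D. Proof of Theorem 6.1

We may assume that $f\in\Pi_p$. The first lemma constructs output weights that nearly represent $h_p(\delta)f$ for all activations at once.

**Lemma D.1.** *For each integer $L\ge1$ there is a polynomial $\Psi_L$ on $\mathbb R^{d+1}$ with $\|\Psi_L(u)\|_2^2\le CL^{p+d/2}$ such that, for all $\sigma$, $\delta$ and $x$, with $r=r_x$,*
$$\Big|\mathbb E\big[\Psi_L(u)\sigma(\delta\langle u,\tilde x\rangle)\big]-h_p(\delta)f(x)\Big|\le C\,r^{p+1}\exp\Big(-\frac L{2r^2}\Big)\,e_p(r\delta).$$
*The constant $C$ depends only on $f$, $p$ and $d$.*

*Proof.* We start from the identity
$$\mathbb E\big[\exp(vZ/r-v^2/2)\exp(wZ-w^2/2)\big]=\exp\big(vw/r+v^2(r^{-2}-1)/2\big).$$
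Compare the coefficients of $v^jw^p$, and use $1-r^2=-|x|^2$. We find that $\mathbb E[H_j(Z/r)H_p(Z)]$ vanishes unless $j=p+2k$ with $k\ge0$. In that case it equals $\alpha_k(-|x|^2)^kr^{-j}$, where
$$\alpha_k=\frac{\sqrt{(p+2k)!/p!}}{2^kk!},\qquad\alpha_k^2=\binom{p+2k}p\frac{(1/2)_k}{k!},$$
and $(y)_k=y(y+1)\cdots(y+k-1)$.

Substitute $z=Z/r$ in $\sigma(r\delta z)=\sum_jh_j(r\delta)H_j(z)$. The series still converges in $L^2$, because $r\ge1$. Taking the inner product with $H_p(Z)$ gives
$$h_p(\delta)f(x)=\sum_{k\ge0}\alpha_kf(x)(-|x|^2)^k\,r^{-p-2k}\,h_{p+2k}(r\delta). \tag{13}$$

By (2), there are linear isometries $I_j$ from the symmetric $j$-tensors into the polynomials in $u$, with mutually orthogonal ranges, such that $I_j(\theta^{\otimes j})=H_j(\langle u,\theta\rangle)$ for unit vectors $\theta$. They satisfy
$$\mathbb E\big[I_j(A)\,\sigma(\delta\langle u,\tilde x\rangle)\big]=h_j(r\delta)\,r^{-j}\langle A,\tilde x^{\otimes j}\rangle.$$
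Let $A_k$ be the symmetric $(p+2k)$-tensor representing $\alpha_kf(x)(-|x|^2)^k$, and put $\Psi_L=\sum_{k<L}I_{p+2k}(A_k)$. The expectation in the lemma is then the sum of the first $L$ terms of (13).

*The norm.* Let $\xi\sim\mathcal N(0,I_d)$. The symmetric $2k$-tensor representing $|x|^{2k}$ is $D_k=\mathbb E[(\xi,0)^{\otimes2k}]/(2k-1)!!$. Hence
$$|D_k|^2=\frac{\mathbb E|\xi|^{2k}}{(2k-1)!!}=\frac{(d/2)_k}{(1/2)_k}.$$
The tensor $A_k$ is the symmetrization of $\pm\alpha_kA_0\otimes D_k$, so
$$|A_k|^2\le|A_0|^2\binom{p+2k}p\frac{(d/2)_k}{k!}\le C(1+k)^{p+d/2-1}.$$
Summing over $k<L$ gives the bound on $\|\Psi_L\|_2^2$.

*The error.* Put $q=|x|^2/r^2=1-r^{-2}$, and note that $|f(x)|r^{-p}\le|A_0|$. By Cauchy–Schwarz, the terms of (13) with $k\ge L$ sum to at most $|A_0|\,e_p(r\delta)\big(\sum_{k\ge L}\alpha_k^2q^{2k}\big)^{1/2}$ in absolute value. Finally,
$$\sum_{k\ge L}\alpha_k^2q^{2k}\le\sum_{j\ge2L}\binom{p+j}pq^j\le\frac{q^L}{(1-\sqrt q)^{p+1}}\le(2r^2)^{p+1}\exp(-L/r^2).\qquad∎$$

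**Proof of Theorem 6.1.** Constants may now depend on $\sigma$, $\mu$, $f$, $p$, $d$ and $R$, but not on $\varepsilon$, $t$ or $L$. For $\delta\le\delta_1$ and all $r\ge1$, we claim that
$$e_p(r\delta)\le C\,r^{p+1/2}\exp(C_0^2r^2\delta^2)\,|h_p(\delta)|. \tag{14}$$
If $r\delta\le\delta_1$, this follows from Lemma C.1. If $r\delta>\delta_1$, the growth assumption gives $e_p(r\delta)\le\|\sigma(r\delta Z)\|_2\le C\exp(C_0^2r^2\delta^2)$, while Lemma C.1 gives $|h_p(\delta)|\ge c(\delta_1/r)^{p+1/2}$.

Let $f_L(x)=\mathbb E[\Psi_L(u)\sigma(\delta\langle u,\tilde x\rangle)]/h_p(\delta)$. For small $\delta$, Lemma D.1 and (14) give
$$|f_L(x)-f(x)|^2\le C\exp\big(c_0r_x^2/2-L/r_x^2\big)\le C\exp\big(c_0r_x^2-\sqrt{2c_0L}\big).$$
Take $L=\lceil(\log(2+s))^2/(2c_0)\rceil$. Integrating against $\mu$ yields $\|f_L-f\|^2_{L^2(\mu)}\le C/s$. We also have $\|\Psi_L\|_2\le C\ell(s)$.

Define the comparison vector $\bar a_l=\Psi_L(u_l)/(\sqrt N\,h_p(\delta))$. By the strong law in $\mathbb R$ and in $L^2(\mu)$, almost surely,
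$$\lim_{N\to\infty}|\bar a|^2\le\frac{C\ell(s)^2}{h_p(\delta)^2},\qquad\lim_{N\to\infty}t\,\mathcal L(\bar a)\le\frac{Ct}s=\frac C{h_p(\delta)^2}.$$

By convexity, $\frac{d}{dt}\frac12|a(t)-\bar a|^2\le\mathcal L(\bar a)-\mathcal L(a(t))$. Since the loss is non-increasing along the flow, integration gives
$$|a(t)-\bar a|^2+2t\,\mathcal L(a(t))\le|\bar a|^2+2t\,\mathcal L(\bar a).$$
Therefore
$$\limsup_{N\to\infty}\mathcal L(a(t))\le\frac{C\ell(s)^2}s,\qquad\limsup_{N\to\infty}|a(t)|\le\frac{C\ell(s)}{|h_p(\delta)|}.$$
The first inequality is the first claim of the theorem. Inserting the second into (11) and applying the strong law to $\|\zeta_N\|^2_{L^2(\nu)}$, we obtain
$$\limsup_{N\to\infty}\operatorname{dist}_\nu\big(f_{\rm RF}(a(t)),\Pi_p\big)\le C\,\ell(s)\,\frac{e_p(R\delta)}{|h_p(\delta)|}.$$
By Lemma C.1, $|h_p(R\delta)|\le C|h_p(\delta)|$ for small $\delta$. This gives the second claim. ∎
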